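\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]

\newcommand{\rp}{\mathbin{;}}
\newcommand{\rs}{\mathbin{\dagger}}
\newcommand{\cnv}[1]{{#1}^{\smallsmile}}
\newcommand{\id}{\mathsf{I}}
\newcommand{\dv}{\mathsf{D}}
\newcommand{\sqeq}{\sqsubseteq}
\newcommand{\dm}{\preceq}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gN}{\mathfrak{N}}

\title{On the Decision Problem for Relational Inclusions\\ without Complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which complement-free fragments of the calculus of binary relations are decidable. A fragment has infinitely many relation names and some of the following symbols: relative product, relative sum, converse, intersection, union, and the empty, universal, identity and diversity relations. Validity of its inclusions, or of its equations, is undecidable exactly when it has both relative product and relative sum, together with at least one of converse, intersection, union, identity and diversity. In these cases validity over finite models is undecidable as well.
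\end{abstract}

\section{Introduction}\label{sec:Intr}

We solve the decision problem for every fragment of the calculus of binary relations that is obtained by choosing some of its usual operations and constants other than complement.

Graph methods decide the inclusions between positive relational terms: one turns both sides into graphs and looks for homomorphisms~\cite{AB95,FVVV09}. Veloso and Veloso~\cite{VV12} treat arbitrary terms by a refutation calculus, which adds an expansion rule, a case distinction on a pair of nodes. The search for a refutation cannot always terminate, since the full calculus is undecidable~\cite{Tar41,TG87}. This remains so with only relative product, union and complement~\cite{Nak19}.

One might blame complement for the difference. However, the example that introduces expansion in~\cite{VV12} is Peirce's law $P\rp(Q\rs R)\sqeq(P\rp Q)\rs R$, which has only relative product~$\rp$ and relative sum~$\rs$. This raises the question of how much one can add to these two operations before the search for a refutation can no longer be replaced by a decision procedure.

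Apart from complement, the language of~\cite{VV12} has nine symbols: $\rp$, $\rs$, converse~$\cnv{}$, intersection~$\sqcap$, union~$\sqcup$, and the constants $\bot$ (empty), $\top$ (universal), $\id$ (identity) and $\dv$ (diversity). For the $512$ sets $\Sigma$ of these symbols, Theorem~\ref{Thrm:Main} gives the following answer.
\begin{center}
\begin{tabular}{lcl}
Signature $\Sigma$ & Number & Validity of inclusions and equations\\ \hline
$\Sigma$ lacks $\rp$ or lacks $\rs$ & 384 & decidable (well known)\\
$\{\rp,\rs\}\subseteq\Sigma\subseteq\{\rp,\rs,\bot,\top\}$ & 4 & decidable\\
all other signatures & 124 & undecidable, also over finite models
\end{tabular}
\end{center}
Thus undecidability needs no Boolean operation at all: each of $\{\rp,\rs,\cnv{}\}$, $\{\rp,\rs,\id\}$ and $\{\rp,\rs,\dv\}$ suffices. On the other hand, $\{\rp,\rs,\bot,\top\}$ is decidable, although its terms are three-variable formulas with unbounded quantifier alternation.

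Section~\ref{sec:Ideas} presents the ideas by examples. Section~\ref{sec:Lang} fixes the language, states the classification and prepares some tools. Sections~\ref{sec:Und} and~\ref{sec:Dec} treat the undecidable and the decidable signatures. Section~\ref{sec:Cncl} compares the results with earlier work.

\section{Motivation: main ideas}\label{sec:Ideas}

We begin with four informal examples. We write $A(x,y)$ when the pair $(x,y)$ is in the relation $A$. Relative product and relative sum are given by
\[
(A\rp B)(x,y)\iff\exists z\,[A(x,z)\wedge B(z,y)],\qquad
(A\rs B)(x,y)\iff\forall z\,[A(x,z)\vee B(z,y)].
\]
\emph{Column} $y$ of $A$ is the set $\{x : A(x,y)\}$, and \emph{row} $x$ of $A$ is the set $\{y: A(x,y)\}$.

\begin{Exmpl}[cf.~{\cite[Example 4.4]{VV12}}]
Suppose that Peirce's law fails at $(x,y)$. Its left side provides a point $u$ with $P(x,u)$ and $(Q\rs R)(u,y)$. The failure of its right side provides a point $v$ with neither $(P\rp Q)(x,v)$ nor $R(v,y)$. Now $Q(u,v)$ can be neither true nor false. So true sums and false products are universal statements, and those of one side act on the points provided by the other.
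\end{Exmpl}

\begin{Exmpl}
If $c\rs B$ is true and $c\rp A$ is false at $(x,y)$, then column $y$ of $A$ is included in column $y$ of $B$. We have obtained an implication without complement. With intersection we can demand this at many points $y$, which is enough to simulate string rewriting. Without intersection we lose control of the place where the conclusion appears. With $\bot$ and $\top$ we can still say that every column of $A$ is included in \emph{some} column of~$B$.
\end{Exmpl}

\begin{Exmpl}\label{Exmpl:Two}
Regard a relation $E$ as the family of its columns. By the preceding example, we can require this family to be closed, up to inclusion, under given operations on sets. Two points in the same column then undergo the same operations. If each point represents a stack, the pair represents a machine with two stacks. We must be able to undo a push, and to forbid that a column contain two given points together. Converse provides both features, and so does diversity.
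\end{Exmpl}

\begin{Exmpl}
With only $\rp$, $\rs$, $\bot$ and $\top$, the prohibition in Example~\ref{Exmpl:Two} is not available. We will see that one can extend any model, without changing any term on the old pairs, by a point whose column is the union of given old columns. Points of this kind serve as bounds for sets of old points. A universal statement then needs checking only along one sequence of bounds, and Ramsey's theorem reduces such sequences to finitely many patterns.
\end{Exmpl}

\section{Relational Language}\label{sec:Lang}

We give the definitions and the main theorem in~\ref{subsec:Sntx}, and the tools for the undecidability proofs in~\ref{subsec:Cnstr}.

\subsection{Syntax and semantics}\label{subsec:Sntx}

A \emph{signature} is a subset $\Sigma$ of $\{\rp,\rs,\cnv{},\sqcap,\sqcup,\bot,\top,\id,\dv\}$. The \emph{$\Sigma$-terms} are built from a denumerable set of \emph{relation names} by the symbols of $\Sigma$.

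A \emph{model} $\gM$ has a non-empty universe $M$ and gives each name a binary relation on $M$. The symbols $\rp$ and $\rs$ are read as in Section~\ref{sec:Ideas}, and $\cnv{}$, $\sqcap$, $\sqcup$ as transposition, intersection and union. The constants $\bot$, $\top$, $\id$, $\dv$ denote $\emptyset$, $M^2$, equality and inequality. When the model is clear, we do not distinguish a term from its value. Both $\rp$ and $\rs$ are associative, and $A^n$ is the product of $n$ copies of $A$.

An \emph{inclusion} $L\sqeq K$ or an \emph{equation} $L=K$ is \emph{valid} iff it holds in all models, and \emph{finitely valid} iff it holds in all finite ones.

\begin{Thrm}[Classification]\label{Thrm:Main}
Let $\Sigma$ be a signature.
\begin{description}
\item[(Undecidable)] Suppose that $\Sigma$ contains $\rp$ and $\rs$, and at least one of $\cnv{}$, $\sqcap$, $\sqcup$, $\id$, $\dv$. Then no decidable set lies between the set of valid and the set of finitely valid $\Sigma$-inclusions. The same holds for $\Sigma$-equations.
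\item[(Decidable)] In all other cases, validity of $\Sigma$-inclusions and of $\Sigma$-equations is decidable.
\end{description}
\end{Thrm}

The \emph{dual} $A^d$ of a term $A$ is obtained by exchanging $\rp$ with $\rs$, $\sqcap$ with $\sqcup$, $\bot$ with $\top$, and $\id$ with $\dv$. The dual of a signature is defined in the same way.

\begin{Lem}[Duality]\label{Lem:Dual}
The inclusion $L\sqeq K$ fails in some model with universe $M$ iff $K^d\sqeq L^d$ does.
\end{Lem}
\begin{proof}
Replace the value of each name by its complement. By induction, the new value of $A^d$ is the complement of the old value of $A$.
\end{proof}

\subsection{Concepts and constructions}\label{subsec:Cnstr}

Our source of undecidability is the word problem. An \emph{instance} $\pi$ consists of a finite alphabet $\Gamma$, a finite symmetric set of \emph{rules} $(l,r)$, where $l$ and $r$ are non-empty words, and two non-empty words $g$ and $h$.
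\begin{itemize}
\item The instance is \emph{derivable} iff $g$ can be turned into $h$ by repeatedly replacing a factor $l$ by $r$, for rules $(l,r)$.
\item It is \emph{finitely refutable} iff some homomorphism $w\mapsto[w]$ from $\Gamma^*$ to a finite monoid $H$ has $[l]=[r]$ for all rules, and $[g]\neq[h]$.
\end{itemize}
We use the following theorem. It is usually stated for semigroups, to which one may adjoin an identity.

\begin{Thrm}[Gurevich~\cite{Gur66}; see also~\cite{GL84}]\label{Thrm:Gur}
No decidable set contains all derivable instances and no finitely refutable instance.
\end{Thrm}

Call $\Sigma$ \emph{hard} iff from each instance $\pi$ one can compute $\Sigma$-terms $L$ and $K$ such that
\begin{itemize}
\item if $\pi$ is derivable, then $L=K$ is valid;
\item if $\pi$ is finitely refutable, then $L\sqeq K$ fails in a finite model.
\end{itemize}
By Theorem~\ref{Thrm:Gur}, a hard signature satisfies the conclusion of (Undecidable), for inclusions and for equations. Supersets of a hard signature are hard, and so is its dual, by Lemma~\ref{Lem:Dual}.

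We represent sets by relations. A \emph{vector} is a relation $X\times M$, which we identify with the set $X$. A \emph{covector} is a relation $M\times X$. Terms $A\rp\top$ denote vectors and terms $\top\rp A$ denote covectors. A \emph{set name} is a term $u\rp\top$, where $u$ is a relation name. The following facts are immediate.
\begin{itemize}
\item For a vector $X$, the product $R\rp X$ is the vector $\{x:\exists y\in X\ R(x,y)\}$. If $X$ is column $y$ of $A$, then $R\rp X$ is column $y$ of $R\rp A$.
\item For a covector $Y$ and a vector $X$, each of $Y\rp X$ and $Y\rs X$ is $\top$ or $\bot$. The first is $\top$ iff the two sets meet, and the second is $\top$ iff they cover $M$.
\end{itemize}

A \emph{$\Sigma$-system} is a finite set of \emph{conditions} of the forms $A\neq\bot$ and $A\neq\top$, where $A$ is a term over $\Sigma\cup\{\bot,\top\}$. A system \emph{expresses} a statement about some relation names iff
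\begin{itemize}
\item every model of the system satisfies the statement, and
\item every model of the statement with at least $3$ points becomes a model of the system when the other, \emph{auxiliary}, names are suitably reinterpreted.
\end{itemize}
We always take the auxiliary names fresh, so a conjunction of expressible statements is expressible.

We write $A\dm B$, and call this a \emph{domination}, iff every column of $A$ is included in some column of $B$. Domination is transitive, and $A\dm B$ implies $R\rp A\dm R\rp B$. Between vectors, it is inclusion.

\begin{Lem}[Domination]\label{Lem:Dom}
The domination $A\dm B$ is expressed by the following conditions, with auxiliary name $c$:
\[
(\bot\rs(c\rp A))\rp\top\neq\top,\qquad\qquad \bot\rs((c\rs B)\rp\top)\neq\bot .
\]
\end{Lem}
\begin{proof}
The conditions say that no column of $c\rp A$ is all of $M$ and that no row of $c\rs B$ is empty. Assume them, and let $x\in M$. Choose $x'$ such that $(c\rp A)(x',x)$ is false, and $y$ such that $(c\rs B)(x',y)$ is true. If $A(z,x)$, then $c(x',z)$ is false, so $B(z,y)$.

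Conversely, assume $A\dm B$, and let $c(x,z)$ hold iff $A(z,x)$ fails. Then $(c\rp A)(x,x)$ is false for all $x$. Also, $(c\rs B)(x,y)$ holds whenever column $x$ of $A$ is included in column $y$ of $B$.
\end{proof}

\section{Undecidable Signatures}\label{sec:Und}

By duality, we need only add $\sqcap$, $\cnv{}$ or $\dv$ to $\{\rp,\rs\}$. We treat intersection directly (in~\ref{subsec:Meet}). For the other two symbols, we first turn systems into pairs of terms (in~\ref{subsec:Const}) and then build the systems (in~\ref{subsec:Conv} and~\ref{subsec:Div}).

\subsection{Intersection}\label{subsec:Meet}

An outermost union on the right side of an inclusion can be removed.

\begin{Lem}\label{Lem:Union}
From $\{\rp,\rs,\sqcap\}$-terms $A,B_1,\dots,B_n$ one can compute $\{\rp,\rs,\sqcap\}$-terms $L$ and $K$ such that $L\sqeq K$ fails in some model with universe $M$ iff $A\sqeq B_1\sqcup\dots\sqcup B_n$ does.
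\end{Lem}
\begin{proof}
Take fresh names $u$ and $v$. Put $T_i:=u\rp B_i\rp v$ and $K:=T_1\rs\dots\rs T_n$. Put
\[
U_i:=T_1\rs\dots\rs T_i\rs u,\qquad V_i:=v\rs T_{i+1}\rs\dots\rs T_n,
\]
so that $U_0=u$ and $V_n=v$, and let $L:=(U_0\sqcap\dots\sqcap U_{n-1})\rp A\rp(V_1\sqcap\dots\sqcap V_n)$.

Suppose that $L$ is true and $K$ is false at $(z_0,z_n)$. There are $z_1,\dots,z_{n-1}$ such that every $T_i(z_{i-1},z_i)$ is false. There are also $x,y$ with $A(x,y)$, with $U_i(z_0,x)$ for $i<n$, and with $V_i(y,z_n)$ for $i>0$. Instantiating these sums at the points $z_j$ gives $u(z_i,x)$ for $i<n$ and $v(y,z_i)$ for $i>0$. So $B_i(x,y)$ would give $T_i(z_{i-1},z_i)$, and every $B_i(x,y)$ is false.

Conversely, suppose that $A$ is true and all $B_i$ are false at $(x,y)$. Interpret $u$ as $M\times\{x\}$ and $v$ as $\{y\}\times M$. Then every $T_i$ is empty, so $K=\bot$, whereas $L=\top$.
\end{proof}

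\begin{Prop}[Intersection]\label{Prop:Meet}
The signature $\{\rp,\rs,\sqcap\}$ is hard.
\end{Prop}
\begin{proof}
Given an instance $\pi$, regard the letters of $\Gamma$ as relation names and words as products. Take further names $\#$, $q$, $o$, $e$, and a name $c_\rho$ for each rule $\rho=(l,r)$. Let $A$ be the intersection of the terms
\[
g\rp\#\rp q,\qquad o\rs q,\qquad q\rs o,\qquad \bigl(q\rp(e\sqcap(c_\rho\rs r))\bigr)\rs o ,
\]
and let $B$ be the union of the terms
\[
h\rp\#\rp q,\qquad o,\qquad o\rp a\rp q,\qquad q\rp a\rp o,\qquad q\rp(e\sqcap(c_\rho\rp l))\rp q .
\]
Here $a$ ranges over $\Gamma\cup\{\#\}$ and $\rho=(l,r)$ over the rules.

Let $\pi$ be derivable, and suppose that $A$ is true and $B$ is false at $(x_0,y_0)$. Let $Q$ be column $y_0$ of $q$, and let $N$ be the complement of column $y_0$ of $o$. Then $x_0\in N$, and we have three facts.
\begin{enumerate}
\item \emph{If $y\in N$ and $a(y,y')$, then $y'\in N$.} Indeed, $q\rs o$ gives $q(x_0,y)$, and $q\rp a\rp o$ is false at $(x_0,y_0)$.
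\item \emph{If $y'\in Q$ and $a(y,y')$, then $y\in Q$.} Indeed, $o(x_0,y)$ is false since $o\rp a\rp q$ is false at $(x_0,y_0)$, and $o\rs q$ then gives $q(y,y_0)$.
\item \emph{If $y\in N\cap Q$ and $l(z,y)$ for a rule $\rho=(l,r)$, then $r(z,y)$.} Since $y\in N$, the last term of $A$ gives a point $x$ with $q(x_0,x)$, $e(x,y)$ and $(c_\rho\rs r)(x,y)$. Since $y\in Q$, the last term of $B$ shows that $(c_\rho\rp l)(x,y)$ is false. So $c_\rho(x,z)$ is false, and $r(z,y)$ follows.
\end{enumerate}
Suppose that $w\rp\#\rp q$ holds at $(x_0,y_0)$. Then a path labelled $w\#$ leads from $x_0$ into $Q$. By facts 1 and 2, all its points lie in $N\cap Q$. By fact 3, we may apply any rule to $w$ and obtain another such path. Starting from $g$, we reach $(h\rp\#\rp q)(x_0,y_0)$, a contradiction. Hence $A\sqeq B$ is valid.

Now let $\pi$ be refuted in a finite monoid $H$. Take $H$ as universe, and let $a\in\Gamma$ relate each $m$ to $m[a]$. Let $\#$ be $\{([g],[g])\}$, and put $q=\top$, $o=\bot$, $e=\id$. Let $c_\rho(x,z)$ hold iff $r(z,x)$ fails. The words $l$ and $r$ have the same value, so $c_\rho\rs r$ is reflexive and $c_\rho\rp l$ is irreflexive. Thus $A$ is true and $B$ is false at $(1,1)$.

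Finally, apply Lemma~\ref{Lem:Union} to $A\sqeq B$. The terms $L$ and $L\sqcap K$ are as required.
\end{proof}

\subsection{Eliminating the empty and universal relations}\label{subsec:Const}

With converse or diversity, the failure of an equation can force two names to denote $\top$ and $\bot$. The first step is to obtain one of these two values.

\begin{Lem}\label{Lem:Switch}
Let $\Sigma$ be $\{\rp,\rs,\cnv{}\}$ or $\{\rp,\rs,\dv\}$. There are $\Sigma$-terms $S,T,W,Z$, with no name other than $p$, such that:
\begin{enumerate}
\item in every model with $S\neq T$, we have $W=\top$ or $Z=\bot$;
\item on every set with at least $3$ points, some value of $p$ makes $S\rp\top\sqeq T\rp\top$ fail.
\end{enumerate}
\end{Lem}
\begin{proof}
For diversity, take $S:=\dv^3\rp p$, $T:=\dv\rp p$ and $W:=Z:=\dv^2$. With at most $2$ points we have $\dv^3=\dv$, and with at least $3$ we have $\dv^2=\dv^3=\top$. This gives part 1. For part 2, let $p=\{(x,x)\}$. Then $S\rp\top$ is $M$ and $T\rp\top$ is $M\setminus\{x\}$.

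For converse, put $F:=p\rp\cnv{p}$, and take
\[
Z:=F\rs F,\qquad S:=W:=F^5,\qquad T:=W\rs W\rs W .
\]
Suppose that $Z\neq\bot$, say $Z(x,y)$. The relation $F$ is symmetric and relates every point to $x$ or to $y$. So no row of $p$ is empty, and $F$ is reflexive.

If the graph of $F$ is connected, then $x$ and $y$ are at distance at most $3$. Its diameter is then at most $5$, so $W=\top$. Otherwise, its components are the neighbourhoods of $x$ and of $y$, and $W$ is an equivalence with exactly two classes. In this case $(W\rs W)(u,v)$ holds iff $u$ and $v$ are inequivalent. Hence $T(u,v)$ holds iff every point equivalent to $u$ is equivalent to $v$, that is, $T=W=S$. This gives part 1.

For part 2, let $p$ be the identity. Then $S=\id$ and $T=\bot$.
\end{proof}

\begin{Prop}[Constants]\label{Prop:Const}
Let $\Sigma$ be $\{\rp,\rs,\cnv{}\}$ or $\{\rp,\rs,\dv\}$. From a $\Sigma$-system one can compute $\Sigma$-terms $L$ and $K$ such that:
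\begin{enumerate}
\item every model with $L\neq K$ satisfies the system;
\item if the system has a model with universe $M$ and $|M|\geq3$, then $L\sqeq K$ fails in a model with universe $M$.
\end{enumerate}
\end{Prop}
\begin{proof}
Take fresh names $p,q,o$ and the terms of Lemma~\ref{Lem:Switch}. In the system, replace $\top$ by $q$ and $\bot$ by $o$. Add the four conditions
\begin{equation}\label{eq:Four}
Z\rs q\rs Z\neq\bot,\qquad q\rp o\rp q\neq\top,\qquad W\rp o\rp W\neq\top,\qquad o\rs q\rs o\neq\bot .
\end{equation}
(The replacement is made inside the terms, not on the right of the signs $\neq$.) We obtain conditions $P_1\neq\bot,\dots,P_k\neq\bot$ and $N_1\neq\top,\dots,N_m\neq\top$ on $\Sigma$-terms. Put
\[
\begin{aligned}
P&:=q\rp P_1\rp q\rp\dots\rp P_k\rp q, &\qquad L&:=(S\rp P)\rs N,\\
N&:=o\rs N_1\rs o\rs\dots\rs N_m\rs o, & K&:=(T\rp P)\rs N.
\end{aligned}
\]

If $L\neq K$, then $S\neq T$, $P\neq\bot$ and $N\neq\top$. As $\bot$ is absorbing for $\rp$ and $\top$ is absorbing for $\rs$, all the listed conditions hold. If $Z=\bot$, the first two conditions of~\eqref{eq:Four} give $q=\top$ and then $o=\bot$. If $W=\top$, the last two give $o=\bot$ and then $q=\top$. One of these cases applies, so the original system holds.

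For part 2, put $q=\top$ and $o=\bot$, and choose $p$ by Lemma~\ref{Lem:Switch}. The conditions~\eqref{eq:Four} hold, so $P=\top$ and $N=\bot$. Hence $L=S\rp\top$ and $K=T\rp\top$.
\end{proof}

\subsection{Converse}\label{subsec:Conv}

We next carry out the idea of Example~\ref{Exmpl:Two}. A word $uv$, with a cursor between $u$ and $v$, will be represented by two points in one column. The first point is a stack holding $u$, and the second is a stack holding $v$.

An operation on one stack must allow the other point to stay where it is. For this we use relations of the form $R\rp\cnv{R}$, which have a loop at every point with a non-empty row.

Fix an instance $\pi$. For $j\in\{1,2\}$, $a\in\Gamma$ and $k\in\{1,2,3\}$, take two names $b_{jak}$ and $d_{jak}$. We call these the \emph{function names}. Put
\[
\begin{gathered}
\varepsilon_{jak}:=b_{jak}\rp\cnv{d_{jak}}\rp d_{jak}\rp\cnv{b_{jak}},\\
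\pop_{ja}:=\varepsilon_{ja1}\rp\varepsilon_{ja2}\rp\varepsilon_{ja3},\qquad
\push_{ja}:=\varepsilon_{ja3}\rp\varepsilon_{ja2}\rp\varepsilon_{ja1}.
\end{gathered}
\]
Each $\varepsilon_{jak}$ has the form $R\rp\cnv{R}$, so $\push_{ja}$ is the converse of $\pop_{ja}$ in every model. For a non-empty word $w=a_1\cdots a_n$, put
\[
\pop_w:=\pop_{1a_1}\rp\dots\rp\pop_{1a_n},\qquad \push_w:=\push_{1a_n}\rp\dots\rp\push_{1a_1}.
\]

Take set names $X_1,X_2,O_1,O_2,O$ and relation names $E,F$. Let $\Phi_\pi$ be the conjunction of the following statements, for all $j,a,k$ and all rules $(l,r)$.
\begin{description}
\item[(S1)] $O_j\neq\bot$, \ $O_j\dm X_j$ \ and \ $O_j\dm O$.
\item[(S2)] $X_j\dm\pop_{ja}\rp X_j$.
\item[(S3)] $X_{3-j}\dm\varepsilon_{jak}\rp\top$.
\item[(S4)] $\push_g\rp O\dm E$.
\item[(S5)] $\push_{3-j,a}\rp\pop_{ja}\rp E\dm E$ \ and \ $\push_r\rp\pop_l\rp E\dm E$.
\item[(S6)] $\pop_h\rp E\dm F$.
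\item[(S7)] $\cnv{O_1}\rp F\rp\cnv{F}\rp O_2\neq\top$, that is, no column of $F$ meets both $O_1$ and $O_2$.
\end{description}

\begin{Lem}\label{Lem:NoModel}
If $\pi$ is derivable, then $\Phi_\pi$ has no model.
\end{Lem}
\begin{proof}
Suppose that there is a model, and let $\lambda$ be the empty word. By (S1) and (S2), we can choose points $x_w\in X_1$ and $z_w\in X_2$, for $w\in\Gamma^*$, such that
\[
x_\lambda\in O_1,\qquad z_\lambda\in O_2,\qquad \pop_{1a}(x_w,x_{wa}),\qquad \pop_{2a}(z_w,z_{aw}).
\]
These points need not be distinct. By (S3), each $\varepsilon_{jak}$ has a loop at every point of $X_{3-j}$, and hence so do $\pop_{ja}$ and $\push_{ja}$.

Call $(u,v)$ \emph{present} iff some column of $E$ contains $x_u$ and $z_v$. By (S1) and (S4), the pair $(g,\lambda)$ is present. By the first part of (S5), $(ua,v)$ is present iff $(u,av)$ is. By the second part, if $(ul,v)$ is present, then so is $(ur,v)$. Therefore $(h,\lambda)$ is present. By (S6), some column of $F$ contains $x_\lambda$ and $z_\lambda$, contrary to (S7).
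\end{proof}

\begin{Lem}\label{Lem:Model}
If $\pi$ is finitely refutable, then $\Phi_\pi$ has a finite model, with at least $3$ points, in which all function names denote total functions.
\end{Lem}
\begin{proof}
Let $\pi$ be refuted in the finite monoid $H$. Write $m\cdot_1a:=m[a]$ and $m\cdot_2a:=[a]m$. The \emph{tokens of side} $j$ are the tuples $(j,m)$, $(j,m,a,1)$ and $(j,m,a,2)$, for $m\in H$ and $a\in\Gamma$. Their values are
\[
\val(j,m)=\val(j,m,a,1)=m,\qquad \val(j,m,a,2)=m\cdot_ja .
\]
If there are $t$ tokens in all, let $M$ be a set of $2^t$ points containing them.

\emph{The stacks.} We make each $\varepsilon_{jak}$ an equivalence on a subset of $M$. Each token of side $3-j$ forms a class by itself. The remaining classes are as follows, for $m,n\in H$:
\[
\begin{array}{ll}
k=1: & \{(j,m),\,(j,m,a,1)\},\\
k=2: & \{(j,m,a,1),\,(j,m,a,2)\},\\
k=3: & \{(j,n)\}\cup\{(j,m',a,2): m'\cdot_ja=n\}.
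\end{array}
\]
To obtain this value, choose a representative of each class. Let $b_{jak}$ send the members of each class to its representative and fix all other points. Let $d_{jak}$ be any total function whose range is the set of representatives. Then $\cnv{d_{jak}}\rp d_{jak}$ is the identity on that set, and $\varepsilon_{jak}$ is as required.

The relation $\pop_{ja}$ relates only tokens of the same side, and it is the identity on side $3-j$. On side $j$, the two inner points of a path for $\varepsilon_{ja1}\rp\varepsilon_{ja2}\rp\varepsilon_{ja3}$ must be $(j,m,a,1)$ and $(j,m,a,2)$, for some $m$. Hence, for tokens $x,y$ of side $j$,
\begin{equation}\label{eq:Val}
\pop_{ja}(x,y)\quad\text{implies}\quad\val(y)=\val(x)\cdot_ja .
\end{equation}
Also, $\pop_{ja}$ relates $(j,m)$ to $(j,m\cdot_ja)$. So (S1)--(S3) hold with
\[
X_j:=\{(j,m):m\in H\},\qquad O_j:=\{(j,1)\},\qquad O:=O_1\cup O_2.
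\]

\emph{The columns.} Call a set $Y$ of tokens \emph{correct} iff $\val(x)\val(z)=[g]$ for all $x\in Y$ of side $1$ and $z\in Y$ of side $2$. Choose $E$ so that its columns are exactly the correct sets, possibly with repetitions. This can be done because $|M|=2^t$. Put $F:=\pop_h\rp E$, so that (S6) holds.

By~\eqref{eq:Val}, the set $\push_g\rp O$ is correct, which gives (S4). For (S5), let $Y$ be correct, and let $x'$ and $z'$ be tokens of sides $1$ and $2$ in one of the three sets below. By~\eqref{eq:Val}, there are $x,z\in Y$, of sides $1$ and $2$, and $m,n\in H$, with the following values:
\[
\begin{array}{l|cc|cc}
 & \val(x) & \val(z) & \val(x') & \val(z')\\ \hline
\push_{2a}\rp\pop_{1a}\rp Y & m[a] & n & m & [a]n\\
\push_{1a}\rp\pop_{2a}\rp Y & m & [a]n & m[a] & n\\
\push_r\rp\pop_l\rp Y & m[l] & n & m[r] & n
\end{array}
\]
In each case $\val(x')\val(z')=\val(x)\val(z)=[g]$, so the three sets are correct.

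Finally, suppose that $Y$ is correct and $\pop_h\rp Y$ contains $(1,1)$ and $(2,1)$. Then $Y$ contains $(2,1)$ and a token of side $1$ with value $[h]$. This gives $[h]=[g]$, a contradiction. So (S7) holds.
\end{proof}

\begin{Prop}[Converse]\label{Prop:Conv}
The signature $\{\rp,\rs,\cnv{}\}$ is hard.
\end{Prop}
\begin{proof}
The statement $\Phi_\pi$ consists of conditions and dominations. By Lemma~\ref{Lem:Dom}, we can compute a $\{\rp,\rs,\cnv{}\}$-system expressing it. Now apply Proposition~\ref{Prop:Const}, with Lemmas~\ref{Lem:NoModel} and~\ref{Lem:Model}.
\end{proof}

\subsection{Diversity}\label{subsec:Div}

The statement $\Phi_\pi$ needs converse only for functions and for sets. Diversity can take its place in both uses.

\begin{Lem}\label{Lem:Div}
The following statements are expressed by $\{\rp,\rs,\dv\}$-systems:
\begin{enumerate}
\item the name $f$ denotes a total function;
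\item $Y=\cnv{U}$, where $U$ and $Y$ are terms over $\{\rp,\rs,\dv,\bot,\top\}$ that always denote a vector and a covector, respectively.
\end{enumerate}
\end{Lem}
\begin{proof}
Row $x$ of $f\rp\dv$ is all of $M$ iff row $x$ of $f$ has at least two points. So the first statement is expressed by
\[
\bot\rs(f\rp\top)\neq\bot,\qquad\qquad\top\rp((f\rp\dv)\rs\bot)\neq\top .
\]

For the second, take an auxiliary set name $C$ and an auxiliary name $f$. Require $C\neq\bot$ and $\dv\rp C\neq\top$. Then $C$ is a singleton and $\dv\rp C$ is its complement. Require that $f$ be a total function and that $U\dm f\rp C\dm U$. Then $U':=f\rp\dv\rp C$ is the complement of $U$. Under these requirements, $Y=\cnv{U}$ is equivalent to the two conditions $Y\rp U'\neq\top$ and $Y\rs U'\neq\bot$.

The requirements can be met for any value of $U$. Choose distinct points $x$ and $y$, put $C=\{x\}$, and let $f$ send $U$ to $x$ and all other points to $y$.
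\end{proof}

\begin{Prop}[Diversity]\label{Prop:Div}
The signature $\{\rp,\rs,\dv\}$ is hard.
\end{Prop}
\begin{proof}
Add to $\Phi_\pi$ the statement that all function names denote total functions. By Lemmas~\ref{Lem:NoModel} and~\ref{Lem:Model} and Proposition~\ref{Prop:Const}, it suffices to compute a $\{\rp,\rs,\dv\}$-system expressing the result. In view of Lemmas~\ref{Lem:Dom} and~\ref{Lem:Div}, we only have to remove converse from (S2)--(S7).

\emph{Statements (S2), (S3) and (S7).} Consider a term $\cnv{p}\rp U$, where $p$ is a name and $U$ is a converse-free term denoting a vector. Replace it by an auxiliary set name $V$. Take also an auxiliary covector $Y:=\top\rp y$, and require
\[
Y=\cnv{U},\qquad\qquad Y\rp p=\cnv{V},
\]
by Lemma~\ref{Lem:Div}. These requirements can be met, and they force $V=\cnv{p}\rp U$. Working from right to left, we remove in this way all converses from (S2), from (S3), and from the factor $\cnv{F}\rp O_2$ of (S7). The factor $\cnv{O_1}$ is replaced by an auxiliary covector required to equal it.

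\emph{Statements (S4), (S5) and (S6).} Each has the form $R_1\rp\dots\rp R_n\rp G_n\dm G_0$. Here $G_0$ and $G_n$ are converse-free, and each $R_i$ is a function name or its converse. Take auxiliary names $G_1,\dots,G_{n-1}$, and require instead $R_i\rp G_i\dm G_{i-1}$ for $1\leq i\leq n$. These dominations imply the original one. Conversely, they follow from it if we put $G_i=R_{i+1}\rp\dots\rp R_n\rp G_n$ for $0<i<n$.

For a total function $f$, the image of a set $X$ is included in $X'$ iff $X$ is included in the preimage of $X'$. So we may replace each $\cnv{f}\rp G_i\dm G_{i-1}$ by $G_i\dm f\rp G_{i-1}$.
\end{proof}

\section{Decidable Signatures}\label{sec:Dec}

We turn to the signature $\{\rp,\rs,\bot,\top\}$. We add bounds to a model (in~\ref{subsec:Bounds}) and use them to replace models by certificates (in~\ref{subsec:Cert}).

It is convenient to enlarge the language slightly. For a relation $R$, let $R^*(x,y)$ hold iff $R(y,x)$ fails. A \emph{literal} is a name $p$ or an expression $p^*$. The \emph{linear terms} are built from literals, $\bot$ and $\top$ by $\rp$ and $\rs$.\footnote{The operation $^*$ is the negation of cyclic linear logic~\cite{Yet90}. A name may occur any number of times in a linear term.} They are closed under $^*$, by the valid laws
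\[
p^{**}=p,\qquad \top^*=\bot,\qquad\bot^*=\top,\qquad (A\rp B)^*=B^*\rs A^*,\qquad (A\rs B)^*=B^*\rp A^* .
\]

Following~\cite{VV12}, a \emph{draft} consists of finitely many nodes and finitely many labelled arcs $(u,A,v)$ between them. We assume that it has at least one node. It is \emph{satisfiable} iff its nodes can be mapped into some model so that $A(u,v)$ holds for each arc. For linear terms $L$ and $K$, the inclusion $L\sqeq K$ is not valid iff the draft with arcs $(x,L,y)$ and $(y,K^*,x)$ is satisfiable.

\begin{Thrm}[Linear drafts]\label{Thrm:Draft}
It is decidable whether a draft labelled by linear terms is satisfiable.
\end{Thrm}

\subsection{Adding bounds}\label{subsec:Bounds}

For points $x,y$ of a model, write $x\leq y$ iff $\ell(x,z)$ implies $\ell(y,z)$, for all literals $\ell$ and all points $z$.

\begin{Lem}\label{Lem:Mono}
If $x\leq y$ and $A$ is a linear term, then $A(x,z)$ implies $A(y,z)$, and $A(z,y)$ implies $A(z,x)$.
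\end{Lem}
\begin{proof}
For a literal $\ell$, the second implication is the contrapositive of the first one for $\ell^*$. Constants are trivial. For a product or a sum, use the induction hypothesis on the left operand for the first implication, and on the right operand for the second.
\end{proof}

A model $\gN$ is a \emph{faithful extension} of $\gM$ iff its universe includes $M$ and every linear term has the same truth value in both models at every pair from $M$. Faithful extensions compose. They also preserve $\leq$, because $x\leq y$ holds iff $(\ell\rs\ell^*)(y,x)$ holds for all literals $\ell$.

We wish to add, for each non-empty set $X$ of points, a point that behaves as the conjunction of the members of $X$. To relate two such points, we must decide which of two quantifiers comes first. An integer coordinate makes this decision.

\begin{Prop}[Bounds]\label{Prop:Bounds}
Every model $\gM$ has a faithful extension $\gM^+$ containing, for each non-empty $X\subseteq M$, points $\bigwedge X$ and $\bigvee X$ such that:
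\begin{enumerate}
\item $\bigwedge X\leq x\leq\bigvee X$ for all $x\in X$;
\item for every linear term $A$ and every $y\in M$,
\[
A(\textstyle\bigwedge X,y)\iff\forall x\in X\ A(x,y),\qquad A(y,\bigvee X)\iff\forall x\in X\ A(y,x).
\]
\end{enumerate}
\end{Prop}
\begin{proof}
We first add the lower bounds. Let $M'$ consist of the pairs $(X,i)$, where $\emptyset\neq X\subseteq M$ and $i\in\mathbb{Z}$. For a relation $R$ on $M$ and $k\in\mathbb{Z}$, let $R_k$ relate $(X,i)$ to $(Y,j)$ iff at least one of the following clauses holds:
\[
\begin{array}{ll}
\text{(weak)} & j-i\geq k\ \text{ and }\ \forall x\in X\ \exists y\in Y\ R(x,y),\\[2pt]
\text{(strong)} & \exists y\in Y\ \forall x\in X\ R(x,y).
\end{array}
\]
Both clauses imply $\forall x\,\exists y\,R(x,y)$. Thus $R_k$ means $\forall x\,\exists y\,R(x,y)$ when $j-i\geq k$, and it means $\exists y\,\forall x\,R(x,y)$ when $j-i<k$. We claim that
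\begin{equation}\label{eq:Lift}
(R_k)^*=(R^*)_{1-k},\qquad\qquad R_k\rp S_l=(R\rp S)_{k+l}.
\end{equation}

For the first law, consider the failure of $R_k$ from $(X,i)$ to $(Y,j)$. If $j-i\geq k$, it means $\exists x\,\forall y\,R^*(y,x)$, and we have $i-j<1-k$. If $j-i<k$, it means $\forall y\,\exists x\,R^*(y,x)$, and we have $i-j\geq1-k$. In both cases it says that $(R^*)_{1-k}$ holds from $(Y,j)$ to $(X,i)$.

For the second law, suppose that $R_k$ relates $(X,i)$ to $(Z,n)$ and that $S_l$ relates $(Z,n)$ to $(Y,j)$.
\begin{itemize}
\item If both weak clauses hold, then so does the weak clause for $(R\rp S)_{k+l}$.
\item If the strong clause for $S$ holds, with witness $y$, then $y$ witnesses the strong clause for $R\rp S$, since each $x\in X$ is $R$-related to a point of $Z$.
\item If the strong clause for $R$ holds, with witness $z$, choose $y\in Y$ with $S(z,y)$. Again $y$ witnesses the strong clause for $R\rp S$.
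\end{itemize}
Conversely, suppose that $(R\rp S)_{k+l}$ relates $(X,i)$ to $(Y,j)$. If the weak clause holds, let $Z:=S\rp Y$. Otherwise the strong clause holds, with some witness $y$, and we let $Z$ be column $y$ of $S$. In both cases each $x\in X$ is $R$-related to a point of $Z$. So $Z\neq\emptyset$, and $R_k$ relates $(X,i)$ to $(Z,i+k)$. Also, $S_l$ relates $(Z,i+k)$ to $(Y,j)$, by the weak or by the strong clause, respectively. This proves~\eqref{eq:Lift}.

Since $R\rs S=(S^*\rp R^*)^*$, it follows that $R_k\rs S_l=(R\rs S)_{k+l-1}$. Since all our sets are non-empty, $\top_k=\top$ and $\bot_k=\bot$. Make $M'$ a model by giving the value $R_0$ to each name whose value in $\gM$ is $R$. By induction, a linear term with value $R$ in $\gM$ has a value of the form $R_k$ in this model.

Identify $x\in M$ with $(\{x\},0)$, and put $\bigwedge X:=(X,0)$. For every $k$, the relation $R_k$ relates $\bigwedge X$ to $y\in M$ iff $R(x,y)$ holds for all $x\in X$. This gives the first half of part 2 and, for singletons $X$, faithfulness. If $R_k$ relates $\bigwedge X$ to $(Y,j)$ and $x\in X$, then $R(x,y)$ for some $y\in Y$. So $R_k$ relates $x$ to $(Y,j)$, by the strong clause. Hence $\bigwedge X\leq x$.

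For upper bounds, transpose the values of all names, apply the same construction, and transpose again. Transposing the names reverses $\leq$, and the mirror image of a linear term $A$ then denotes the converse of the former value of $A$. So we obtain a faithful extension with points $\bigvee X$ as required. Let $\gM^+$ be the result of the two extensions in succession.
\end{proof}

\subsection{Certificates}\label{subsec:Cert}

Fix a draft labelled by linear terms. From now on we consider only the finitely many names that occur in it.

We unfold the draft into \emph{nodes} and \emph{tasks}. A task is a labelled arc between nodes. Each node and each task carries a \emph{stamp}, which is a strictly increasing finite sequence of positive integers. Its \emph{date} is the last entry of its stamp, or $0$ if the stamp is empty.
\begin{description}
\item[(initial)] The nodes and arcs of the draft are nodes and tasks, with empty stamp.
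\item[($\rp$)] A task $\tau=(x,A\rp B,y)$ with stamp $\sigma$ gives a new node $\mathsf{m}_\tau$ and two new tasks, its \emph{children} $(x,A,\mathsf{m}_\tau)$ and $(\mathsf{m}_\tau,B,y)$. All three have stamp $\sigma$.
\item[($\rs$)] A task $\tau=(x,A\rs B,y)$ with stamp $\sigma$ gives, for each $n$ greater than its date, two new nodes $\mathsf{u}_{\tau,n}$ and $\mathsf{v}_{\tau,n}$ and two new tasks. These are its \emph{left $n$-child} $(x,A,\mathsf{u}_{\tau,n})$ and its \emph{right $n$-child} $(\mathsf{v}_{\tau,n},B,y)$. All four have stamp $\sigma n$.
\end{description}
A sum is thus unfolded once for each later integer, rather than once for each node. So the length of a stamp is bounded by the depth of the labels of the draft.

A \emph{certificate} consists of a model whose universe is the set of all nodes, a binary relation $\trianglelefteq$ on the nodes, and a set of \emph{active} tasks, with the following properties.
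\begin{description}
\item[(C1)] The initial tasks are active.
\item[(C2)] If $x\trianglelefteq y$ and $\ell(x,z)$, for a literal $\ell$, then $\ell(y,z)$.
\item[(C3)] If $(x,A,y)$ is active and $A$ is a literal or a constant, then $A(x,y)$ holds.
\item[(C4)] Both children of an active product task are active.
\item[(C5)] Let $\tau$ be an active sum task, let $z$ be a node, and let $n$ exceed the dates of both. Then the left $n$-child of $\tau$ is active and $z\trianglelefteq\mathsf{u}_{\tau,n}$, or the right $n$-child of $\tau$ is active and $\mathsf{v}_{\tau,n}\trianglelefteq z$.
\end{description}

\begin{Lem}\label{Lem:Cert}
The draft is satisfiable iff it has a certificate.
\end{Lem}
\begin{proof}
Suppose that there is a certificate. We show, by induction on its label, that every active task is true in the model of the certificate. By (C1), the draft is then satisfied.

Literals, constants and products are covered by (C3) and (C4). Let $\tau=(x,A\rs B,y)$ be active, and let $z$ be any node. Choose $n$ as in (C5). By (C2), the relation $\trianglelefteq$ is included in $\leq$. By the induction hypothesis, we have either $A(x,\mathsf{u}_{\tau,n})$ and $z\leq\mathsf{u}_{\tau,n}$, or $B(\mathsf{v}_{\tau,n},y)$ and $\mathsf{v}_{\tau,n}\leq z$. Lemma~\ref{Lem:Mono} gives $A(x,z)$ or $B(z,y)$, as required.

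Conversely, let the draft be satisfied in $\gM_0$. Put $\gM_{n+1}:=\gM_n^+$, by Proposition~\ref{Prop:Bounds}. The truth of a linear term, or of $\leq$, at a pair of points is the same in all the models $\gM_n$ that contain the pair.

We map each node $x$ of date $n$ to a point $\hat x\in M_n$, by recursion along the unfolding. The nodes of the draft are mapped by the satisfying assignment. Note that the dates of the ends of a task are at most the date of the task.
\begin{itemize}
\item Let $\tau=(x,A\rp B,y)$ have date $n$. If $(A\rp B)(\hat x,\hat y)$ holds, map $\mathsf{m}_\tau$ to a witness in $M_n$. Otherwise map it to any point of $M_0$.
\item Let $\tau=(x,A\rs B,y)$ have date less than $n$, so that $\hat x,\hat y\in M_{n-1}$. Put
\[
U:=\{z\in M_{n-1}:A(\hat x,z)\},\qquad V:=\{z\in M_{n-1}:B(z,\hat y)\}.
\]
Map $\mathsf{u}_{\tau,n}$ to $\bigvee U$ and $\mathsf{v}_{\tau,n}$ to $\bigwedge V$, both taken in $\gM_n$. If one of the sets is empty, use any point of $M_0$ in place of its bound.
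\end{itemize}
Let a name relate the nodes $x$ and $y$ iff it relates $\hat x$ and $\hat y$. Let $x\trianglelefteq y$ iff $\hat x\leq\hat y$. Call a task $(x,A,y)$ active iff $A(\hat x,\hat y)$ holds. Then (C1)--(C4) are immediate.

In (C5) we have $\hat z\in M_{n-1}$. Since $\tau$ is active, $\hat z$ lies in $U$ or in $V$. In the first case, Proposition~\ref{Prop:Bounds} gives $\hat z\leq\bigvee U$ and $A(\hat x,\bigvee U)$. In the second, it gives $\bigwedge V\leq\hat z$ and $B(\bigwedge V,\hat y)$. These are the two alternatives of (C5).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thrm:Draft}]
By Lemma~\ref{Lem:Cert}, it suffices to decide whether a certificate exists. We use Ramsey's method~\cite{Ram30}.

A task is determined by its stamp and by an occurrence of a subterm in the draft, which we call its \emph{kind}. If this occurrence lies strictly inside $d$ sums, then the stamps of that kind are all the increasing sequences of length $d$. Similarly, a node is determined by its stamp and by one of finitely many kinds. The kinds of the ends of a task depend only on the kind of the task, and their stamps are initial segments of its stamp.

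A certificate therefore amounts to finitely many relations on the positive integers. For each name and for $\trianglelefteq$, there is one relation for each pair of kinds of nodes, whose arguments are the entries of the two stamps. For each kind of task, one relation records the active tasks. The values of these relations on arguments that do not form stamps are irrelevant. Conditions (C1)--(C5) become a universal first-order sentence $\psi$ about these relations and the order $<$. It has no function symbols or individual constants, and it is computable from the draft.

Call the relations \emph{uniform} iff the truth value of each depends only on the pattern of equalities and inequalities $<$ among its arguments. Suppose that $\psi$ holds for some relations on the positive integers. By the infinite Ramsey theorem, they are uniform on some infinite set. Being universal, $\psi$ holds in the restriction to that set. Renumbering the set in increasing order gives uniform relations on the positive integers that satisfy $\psi$.

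There are finitely many choices of uniform relations, and we can list them. If $\psi$ has $k$ variables, such a choice satisfies $\psi$ iff its restriction to $\{1,\dots,k+1\}$ does. So we can test all choices.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{Thrm:Main}]
Propositions~\ref{Prop:Meet}, \ref{Prop:Conv} and~\ref{Prop:Div} show that $\{\rp,\rs\}$ becomes hard when $\sqcap$, $\cnv{}$ or $\dv$ is added. By duality, the same holds for $\sqcup$ and $\id$. This gives (Undecidable).

Every other signature is included in $\{\rp,\rs,\bot,\top\}$, or lacks $\rs$, or lacks $\rp$. As an equation is a pair of inclusions, we need only consider inclusions. The first case follows from Theorem~\ref{Thrm:Draft}, and the third is dual to the second.

For the second case we recall the usual argument. Let $L$ and $K$ have no $\rs$, and suppose that $L$ is true and $K$ is false at $(x,y)$. Restrict the model to $x$, $y$ and the witnesses used for $L(x,y)$, at most one for each occurrence of $\rp$ in $L$. Then $L(x,y)$ stays true. Also, $K(x,y)$ stays false, because it is an existential formula. So an invalid inclusion has a counter-model whose size is bounded in terms of $L$.
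\end{proof}

\section{Conclusion}\label{sec:Cncl}

We close by relating the classification to other work and by stating its limits.

For refutation calculi, the result shows that the expansion rule of~\cite{VV12} meets the full difficulty of first-order logic on very restricted terms. Already for $\{\rp,\rs,\cnv{}\}$, there is no computable bound on the size of a shortest graph refutation establishing a valid inclusion. Each undecidable signature also has an invalid inclusion with only infinite counter-models. Otherwise its valid inclusions and its invalid ones would both be recursively enumerable.

Undecidability of the full calculus is due to Tarski~\cite{Tar41,TG87} and, for finite models, to Sch\"onfeld~\cite{Sch79}. The closest result we know is Nakamura's~\cite{Nak19}, for relative product, union and complement with a single name. Nakamura also classifies fragments by the number of alternations between $\rp$ and $\rs$~\cite[Proposition~23]{Nak23b}. Those fragments retain the Boolean operations on names.

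With $\sqcap$, $\sqcup$, $\bot$ and $\top$ all present, one can state that two names are complementary. So undecidability of the largest complement-free signature follows easily from Tarski's theorem. The content of Section~\ref{sec:Und} lies in the five minimal signatures, which lack this direct definition. Minimal signatures for a different problem, the representability of finite algebras, are studied by Hirsch, Jackson and \v{S}emrl~\cite{HJS24}.

On the decidable side, signatures without $\rs$ are covered by the work on positive and existential calculi~\cite{AB95,FVVV09,Nak23a}. Product with its two residuals is decidable, by the completeness theorem of Andr\'eka and Mikul\'as for the Lambek calculus~\cite{AM94}. The residuals are the linear terms $A^*\rs B$ and $B\rs A^*$. Theorem~\ref{Thrm:Draft} extends this decidability to unrestricted sums, to the constants $\bot$ and $\top$, and to arbitrary drafts. The interaction of $\rp$ and $\rs$ is also central to the diagrammatic axiomatization of first-order logic in~\cite{BDHS24}.

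Several ingredients of our proofs are familiar. Simulating rewriting by two stacks is standard. Lifting a relation to sets by a pair of quantifiers is a power construction (see~\cite{Bri93}). The indices in~\eqref{eq:Lift} follow the usual count of connectives in multiplicative linear logic. The last step of the decision procedure is Ramsey's~\cite{Ram30}.

The decidable half of Theorem~\ref{Thrm:Main} concerns validity in all models. We have not determined the complexity of $\{\rp,\rs,\bot,\top\}$, nor whether its finitely valid inclusions form a decidable set. The undecidable half uses an unbounded number of relation names, and we have not tried to reduce this number.

\end{document}
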